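\documentclass[reprint,amsmath,amssymb,aps,prx,twocolumn,floatfix]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\providecommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Sharp Patch-Size Thresholds for Gradient Scalability\\ of Encoded Quantum Cost Landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Variational Quantum Algorithms (VQAs) are often initialized on a small patch around a Clifford circuit in order to avoid barren plateaus. Meyer, Scala, Tacchino and Lucchi showed that, for a random observable $H$, two Clifford operators placed around any ansatz with $D$ parameters keep a gradient component constant on patches of size $\sigma\ll\|H\|^{-1}D^{-1/2}$. They conjectured polynomial decay on a larger transition patch. In this work, we determine how far such encoders can go. We first construct, for every ansatz, every observable and every Gaussian width $\sigma$, a Clifford encoder whose mean squared gradient component is at least $\frac12\Gamma(H)^2e^{-D\sigma^2/2}$, where $\Gamma(H)$ is the largest slope that any Clifford encoder attains at the origin. We then prove that the exponent is optimal. Hence a transition patch always exists, and in general it ends at $\sigma=\Theta(\sqrt{\log D/D})$. For two standard hardware-efficient ans\"atze of linear depth, constant gradients persist up to $\sigma=D^{-0.397}$. Finally, we allow arbitrary unitary encoders. For a generic ansatz on $N$ qubits, we find a sharp transition at $\sigma^2=4N/(D\log_2(D/N))$ and the exact decay rate above it.
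\end{abstract}

\maketitle

\section{Introduction}

Variational Quantum Algorithms (VQAs)~\cite{vqa} minimize an energy over the angles of a Parameterized Quantum Circuit (PQC). When the angles of a deep circuit are drawn uniformly, the gradient is typically too small to measure, and the landscape is said to have a barren plateau~\cite{mcclean,review}. A common remedy is to draw the angles from a small patch of width $\sigma$. Most guarantees for this strategy concern a particular architecture~\cite{wang,shi}, or assume that the center of the patch already has a large slope or curvature~\cite{zhang,park,mhiri}. For general circuits with $D$ parameters, the gradient guarantees reach $\sigma\approx D^{-1/2}$, a scale at which classical surrogates are also available~\cite{lerch,meyer}. Whether gradients survive on wider patches is therefore part of the question of whether trainable models are classically simulable~\cite{cerezo}.

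Meyer, Scala, Tacchino and Lucchi~\cite{meyer} removed the assumption on the center. Their \emph{Linear Clifford Encoder (LCE)} replaces an ansatz $U(\theta)$ by $\tilde QU(\theta)Q$, with Clifford operators $Q$ and $\tilde Q$ chosen to create a slope. Their main gradient theorem gives a constant gradient for randomly drawn observables $H$ when $\sigma=\bigO(\|H\|^{-1}D^{-(1+\delta)/2})$. From numerical evidence, they conjecture a \emph{transition patch} beyond $D^{-1/2}$ on which gradients decay only polynomially, and they single out its proof as their principal open problem.

This work gives an optimal form of that theorem. We construct a Clifford encoder that applies to every observable and every patch size. The admissible width no longer shrinks with $\|H\|$, and for local Hamiltonians the gradient has the order of $\|H\|$ itself. A matching upper bound decides the conjecture. Polynomial decay can always be achieved for $\sigma=\bigO(\sqrt{\log D/D})$, while for a generic ansatz no Clifford encoder achieves it on an asymptotically wider patch. Structured circuits can do better. For the two hardware-efficient models benchmarked in Ref.~\cite{meyer}, we obtain constant gradients at $\sigma=D^{-1/2+0.1}$.

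We also ask what is lost by insisting on Clifford operators. On average, the random rotations act as Pauli errors, and $\tilde Q$ may be used to decode them. For a generic ansatz this keeps the gradient constant up to a much larger critical width. We prove that no input state and no bounded observable can go further. All of our results concern initialization, and we make no claim that the resulting landscapes are classically hard.

Section~\ref{sec:preliminaries} fixes the setting, and Sec.~\ref{sec:theory} states the theorems. Section~\ref{sec:models} applies them to the benchmark models, and Sec.~\ref{sec:conclusion} lists open questions. Appendix~\ref{app:comparison} compares our bounds with earlier ones, and the remaining appendices contain the proofs.

\section{Preliminaries\label{sec:preliminaries}}

We need four ingredients: the stabilizer formalism, encoded cost functions, a measure of patch size, and a model of a generic ansatz.

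\subsection{Stabilizer Formalism}

Let $N\ge2$ be the number of qubits. A \emph{Pauli string} is an element of $\{I,X,Y,Z\}^{\otimes N}$, possibly with a sign. The group $\mathcal P_N$ also includes the phases $\pm i$. We set $\langle P,P'\rangle=1$ if $P$ and $P'$ anticommute, and $\langle P,P'\rangle=0$ otherwise. Modulo phases, the strings form the vector space $\mathbb F_2^{2N}$, on which $\langle\cdot,\cdot\rangle$ is a nondegenerate bilinear form. Any non-identity string can be conjugated to any other by a Clifford operator. Such an operator, and the expectation of a string in a stabilizer state, can be computed in polynomial time~\cite{aaronson}.

\subsection{Encoded Variational Quantum Algorithms}

As in Ref.~\cite{meyer}, an \emph{ansatz} is a circuit
\begin{equation}
U(\theta)=R_{V_D}(\theta_D)W_D\cdots R_{V_1}(\theta_1)W_1,
\end{equation}
with Clifford operators $W_j$, single-qubit Pauli operators $V_j$, and $R_V(\vartheta):=e^{-i\vartheta V/2}$. Its \emph{generators} are the strings $G_j:=(W_j\cdots W_1)^\dagger V_j(W_j\cdots W_1)$. Moving the Clifford operators to the end gives $U(\theta)=U(0)U_0(\theta)$, where
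\begin{equation}
U_0(\theta):=R_{G_D}(\theta_D)\cdots R_{G_1}(\theta_1).
\end{equation}

An \emph{observable} is a nonzero real combination $H=\sum_{i\in\mathcal I}c_iP_i$ of distinct unsigned non-identity strings. We write $\|H\|$ for the operator norm, $\|c\|_1:=\sum_i|c_i|$ and $\|c\|_\infty:=\max_i|c_i|$. Polynomial time refers to $N$, $D$ and $|\mathcal I|$.

An \emph{encoder} is a pair of unitaries $(Q,\tilde Q)$ that does not depend on $\theta$. It is a \emph{Clifford encoder} if both are Clifford operators. With $|\chi\rangle:=Q|0\rangle$ and $K:=\tilde QU(0)$, the cost of the circuit $\tilde QU(\theta)Q$ is
\begin{equation}
\tilde C(\theta)=\langle\chi|U_0(\theta)^\dagger K^\dagger HKU_0(\theta)|\chi\rangle .
\end{equation}
We specify encoders through $|\chi\rangle$ and $K$. Writing $\partial_k:=\partial_{\theta_k}$, the parameter-shift rule~\cite{mitarai} reads
\begin{equation}
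\partial_k\tilde C(\theta)=\tfrac12\big[\tilde C(\theta+\tfrac\pi2e_k)-\tilde C(\theta-\tfrac\pi2e_k)\big].\label{eq:shift}
\end{equation}
In particular, $|\partial_k\tilde C|\le\|H\|$.

\subsection{Barren Plateaus on Landscape Patches}

The angles are independent, with common law $\mathcal N(0,\sigma^2)$ or $\operatorname{Unif}([-\sigma,\sigma])$. In the uniform case we assume $\sigma\le\pi/2$. Define
\begin{equation}
\mu:=\E\cos\theta_1,\quad q:=\E\sin^2\theta_1,\quad\Lambda:=-D\ln\mu .
\end{equation}
Then $0<\mu\le1$ and $q\le\frac12$. We measure the patch by $\Lambda$. It equals $D\sigma^2/2$ for Gaussian angles and is asymptotic to $D\sigma^2/6$ for uniform angles as $\sigma\to0$.

The result that we improve is Theorem~2 of Ref.~\cite{meyer}. It assumes that the strings $P_i$ are drawn uniformly at random, that $\|c\|_\infty=\Omega(1)$, and that $\sigma=\bigO(\|H\|^{-1}D^{-(1+\delta)/2})$ for some $\delta>0$. For each $k$, it provides a Clifford encoder with $\E_\theta[(\partial_k\tilde C)^2]=\Omega(1)$, except with probability $\bigO(|\mathcal I|2^{-N})$ over $H$. Its hypotheses force $\Lambda\to0$.

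\subsection{Generic Ans\"atze\label{sec:generic}}

A \emph{generic ansatz} is obtained by drawing the $W_j$ independently and uniformly from the Clifford group. Its generators are independent uniform non-identity strings. Statements about generic ans\"atze refer to the limit
\begin{equation}
N\to\infty,\quad \frac DN\to\infty,\quad D\le\operatorname{Poly}(N),\quad\sigma\to0.\label{eq:regime}
\end{equation}
``With high probability'' means with probability tending to one over the ansatz. The ansatz is drawn first, and the encoder may be tailored to it.

\section{Theoretical Results\label{sec:theory}}

We begin with two constructions that apply to every ansatz. We then show that the first is optimal, and turn to encoders outside the Clifford group.

\subsection{The Twirled Clifford Encoder}

The following quantity replaces the single coefficient $c_{i_0}$ used by the LCE.

\begin{definition}[Stabilizer Slope]
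For a Pauli string $A$ and a stabilizer state $|\phi\rangle$, let
\begin{equation*}
h(A,\phi):=\tfrac12\big(\langle\phi|H|\phi\rangle-\langle\phi|AHA|\phi\rangle\big).
\end{equation*}
The stabilizer slope of $H$ is $\Gamma(H):=\max_{A,\phi}h(A,\phi)$.
\end{definition}

\begin{lemma}\label{lem:slope}
For every ansatz, observable and $k\in[D]$:
\begin{enumerate}
\item[(a)] The maximum of $|\partial_k\tilde C(0)|$ over Clifford encoders equals $\Gamma(H)$.
\item[(b)] A pair with $h(A,\phi)\ge\|c\|_\infty$ can be found in polynomial time.
\item[(c)] If every $P_i$ acts on at most $\ell$ qubits, then $\Gamma(H)\ge6^{-\ell}\|H\|$.
\end{enumerate}
\end{lemma}

Away from the origin, the terms of $H$ are damped at different rates, so that their contributions to the gradient may cancel. We prevent this with a twirl, which leaves the slope at the origin unchanged and gives all contributing terms the same average damping. Given $(A,\phi)$ with $h(A,\phi)>0$, the construction has three steps:
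\begin{enumerate}
\item Choose Clifford operators $K_1,K_2$ with $K_1G_kK_1^\dagger=Z_1=K_2^\dagger AK_2$.
\item Draw $B$ uniformly from $\mathcal P_{N-1}$, and form the Clifford gate $\mathsf C_B:=|0\rangle\langle0|\otimes I+|1\rangle\langle1|\otimes B$.
\item Set $K:=K_2\mathsf C_BK_1$ and $|\chi\rangle:=R_{G_k}(-\frac\pi2)K^\dagger|\phi\rangle$.
\end{enumerate}

\begin{theorem}\label{thm:main}
For every ansatz, every observable $H$, every $k\in[D]$ and every patch size, there is a Clifford encoder with
\begin{equation*}
\E_\theta\big[(\partial_k\tilde C)^2\big]\ge\tfrac12\,\Gamma(H)^2\,e^{-\Lambda}.
\end{equation*}
More precisely, let $h=h(A,\phi)>0$. The encoder above attains $\frac12h^2e^{-\Lambda}$ on average over $B$. A fixed $B$ that attains $\frac14h^2e^{-\Lambda}$ can be found and certified in an expected number $\bigO(e^{\Lambda/2}\|H\|/h)$ of polynomial-time trials.
\end{theorem}

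The proofs are in Appendix~\ref{app:clifford}. Theorem~\ref{thm:main} strengthens Theorem~2 of Ref.~\cite{meyer} in three ways.

First, there are no exceptional observables. The LCE does have exceptions. For $U=R_{Y_1}(\theta)$, $H=Z_1-Z_1Z_2$ and $P_{i_0}=Z_1$, it leaves the second qubit in $|0\rangle$, and the cost vanishes identically.

Second, on every patch $\sigma=\bigO(D^{-1/2})$, whatever the value of $\|H\|$, the root-mean-square gradient is within a constant factor of the best slope at the origin. For local Hamiltonians it is $\Theta(\|H\|)$, the largest order allowed by Eq.~\eqref{eq:shift}.

Third, for Gaussian angles with $\sigma=\sqrt{2a\ln D/D}$, the bound is at least $\frac12\|c\|_\infty^2D^{-a}$. Thus \emph{every} ansatz has a transition patch. With the pair from Lemma~\ref{lem:slope}(b), the search for $B$ takes expected polynomial time throughout this range.

\subsection{Larger Patches from Sparse Trajectories}

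A rotation damps a Pauli string only if the two anticommute. For a string $P$ with $\langle P,G_k\rangle=1$, we count these events by the integer
\begin{equation}
w_k(P):=\sum_{j\ge k}\langle P,G_j\rangle+\sum_{j<k}\langle iG_kP,G_j\rangle .
\end{equation}
The encoder can send any chosen term of $H$ to a string with a small count.

\begin{theorem}\label{thm:sparse}
For every ansatz, every observable, every $k$ and every string $P$ with $\langle P,G_k\rangle=1$, one can compute in deterministic polynomial time a Clifford encoder with
\begin{equation*}
\E_\theta[\partial_k\tilde C]\ge\|c\|_\infty\,\mu^{w_k(P)} .
\end{equation*}
\end{theorem}

The gradient is therefore of order $\|c\|_\infty$ or larger for $\sigma=\bigO(w_k(P)^{-1/2})$, even if $H$ is global. The damping factor $\mu$ is well known. Kulshrestha et al.~\cite{kulshrestha} recently used it to bound the averaged observable, leaving the overlap with the input state to be checked case by case. An anticommutation count also governs the Gaussian initialization of IQP circuits in Ref.~\cite{deluca}.

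\subsection{The Width of the Transition Patch}

For a generic ansatz, the exponent in Theorem~\ref{thm:main} cannot be improved, even if the input state is arbitrary.

\begin{theorem}\label{thm:cliffordupper}
Consider a generic ansatz, and suppose that $\Lambda\to\infty$. With high probability,
\begin{equation*}
\E_\theta\big[(\partial_k\tilde C)^2\big]\le\|c\|_1^2\big(e^{-(1-o(1))\Lambda}+2^{-N}\big)
\end{equation*}
holds simultaneously for all $k$, all observables, and all encoders in which $\tilde Q$ is a Clifford operator.
\end{theorem}

The proof is in Appendix~\ref{app:cliffordupper}. Suppose that $\|c\|_1$ and $\|c\|_\infty$ are $\Theta(1)$. At the Gaussian width $\sigma=\sqrt{2a\ln D/D}$, Theorems~\ref{thm:main} and~\ref{thm:cliffordupper} show that the best Clifford encoder gives
\begin{equation}
\E_\theta\big[(\partial_k\tilde C)^2\big]=D^{-a+o(1)} .
\end{equation}
If $\sigma/\sqrt{\log D/D}\to\infty$, the whole gradient decays faster than every polynomial, for every observable with polynomial $\|c\|_1$. In particular, neither the LCE nor any other Clifford encoder provides a transition patch of width $D^{-1/2+\delta}$ for all ans\"atze.

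\subsection{A Phase Transition for Arbitrary Encoders}

After averaging, rotation $j$ applies the error $G_j$ with probability $(1-\mu)/2$, so about $\Lambda/2$ errors occur. A stabilizer input records an $N$-bit syndrome of these errors. A decoder that reads the syndrome can separate the effect of $\theta_k$ from the other rotations until their entropy reaches $N$ bits. This is the hashing argument of quantum error correction~\cite{bennett}, and it suggests the critical value
\begin{equation}
\Lambda_c:=\frac{2N}{\log_2(D/N)} .
\end{equation}
The argument only concerns the mean of the gradient, and it leaves open whether a fluctuating gradient survives on larger patches. The next theorem excludes this. Let $\kappa(r):=1-r+r\ln r$ for $0<r<1$ and $\kappa(0):=1$. This function is positive and continuous on $[0,1)$.

\begin{theorem}\label{thm:threshold}
For a generic ansatz, the following holds with high probability, simultaneously for all $k$ and all observables.
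\begin{enumerate}
\item[(i)] If $\limsup\Lambda/\Lambda_c<1$, some encoder satisfies
\begin{equation*}
\E_\theta[\partial_k\tilde C]\ge(1-o(1))\|c\|_\infty .
\end{equation*}
\item[(ii)] If $\Lambda_c/\Lambda\to r\in[0,1)$, the maximum $g_k$ of $\E_\theta[(\partial_k\tilde C)^2]$ over all encoders satisfies
\begin{align*}
g_k&\ge\|c\|_\infty^2\,e^{-(\kappa(r)+o(1))\Lambda},\\
g_k&\le\|H\|^2\big(e^{-(\kappa(r)-o(1))\Lambda}+2^{2-N}\big).
\end{align*}
\end{enumerate}
\end{theorem}

The lower bounds are proved in Appendix~\ref{app:decoding} and the upper bound in Appendix~\ref{app:upper}. For Gaussian angles, the critical width is
\begin{equation}
\sigma_c=2\sqrt{\frac{N}{D\log_2(D/N)}} .
\end{equation}
For example, $\sigma_c=\Theta(D^{-1/4}/\sqrt{\log D})$ when $D=N^2$. Table~\ref{tab:phases} collects the regimes.

\begin{table}[h]
\renewcommand{\arraystretch}{1.4}
\begin{ruledtabular}
\begin{tabular}{ccc}
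Patch $\Lambda$ & Clifford encoders & All encoders\\ \hline
$\bigO(1)$ & $\Theta(1)$ & $1-o(1)$\\
$a\ln D$ & $D^{-a+o(1)}$ & $1-o(1)$\\
$r\Lambda_c$ & $e^{-(1+o(1))\Lambda}$ & $1-o(1)$\\
$\Lambda_c/r$ & $e^{-(1+o(1))\Lambda}$ & $e^{-(\kappa(r)+o(1))\Lambda}$
\end{tabular}
\end{ruledtabular}
\caption{\label{tab:phases}The optimal value of $\E_\theta[(\partial_k\tilde C)^2]$ for a generic ansatz and a single Pauli string $H$, with fixed $a>0$ and $0<r<1$.}
\end{table}

It also follows that, in the worst case over ans\"atze, no unitary encoder improves the exponent of Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:minimax}
Fix $0<\delta<\frac12$. Take Gaussian angles with $\sigma=D^{-1/2+\delta}$, let $N=\lceil D^{2\delta}\rceil$, and let $H$ be a Pauli string. Then
\begin{equation*}
\min_U\max_{Q,\tilde Q}\E_\theta\big[\|\nabla\tilde C\|^2\big]=\exp\big(-(\tfrac12+o(1))D^{2\delta}\big),
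\end{equation*}
whether the maximum runs over Clifford encoders or over all encoders.
\end{corollary}

Indeed, $\Lambda=D^{2\delta}/2$, so $\Lambda_c/\Lambda\to0$ and $2^{-N}\le e^{-\Lambda}$. Theorem~\ref{thm:main} gives the lower bound. Theorem~\ref{thm:threshold}(ii) with $r=0$, summed over the $D=e^{o(\Lambda)}$ components, gives the upper bound.

The encoder in Theorem~\ref{thm:threshold}(i) consists of Clifford gates and one reversible classical decoder, and we do not claim that it is efficient. An efficient substitute would solve a standard decoding problem.

\begin{proposition}\label{prop:lpn}
Let $H=Z_1$. Suppose that a polynomial-time algorithm maps the generators of a generic ansatz to circuits for $|\chi\rangle$ and $K$, and that $\E_\theta[\partial_1\tilde C]$ has average $\gamma$ over the ansatz. Let $E$ contain each $j\ge2$ independently with probability $(1-\mu)/2$. Then a polynomial-time quantum algorithm, given $G_2,\dots,G_D\in\mathbb F_2^{2N}$, distinguishes $\sum_{j\in E}G_j$ from a uniform vector with advantage $|\gamma|/2$.
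\end{proposition}

This task is the decision version of syndrome decoding for a random linear code, the dual form of learning parity with noise.

\section{Benchmark Models\label{sec:models}}

The evidence for the transition patch in Ref.~\cite{meyer} is numerical. Two of the models used there can be treated exactly. Both have $L+1$ layers of single-qubit rotations, separated by a fixed layer of $\operatorname{CX}$ gates. The model \texttt{mHEA} has $Y$ and $Z$ rotations and circular entanglement. The model \texttt{fHEA} has $X$, $Y$ and $Z$ rotations and full entanglement. Appendix~\ref{app:models} specifies the gate order and shows that both models admit trajectories shaped like a Sierpi\'nski triangle.

\begin{corollary}\label{cor:models}
Consider \texttt{mHEA} or \texttt{fHEA} with $L=N$, so that $D=\Theta(N^2)$, and let
\begin{equation*}
\sigma=\bigO\big(D^{-(\log_23)/4}\big)=\bigO\big(D^{-0.3962\ldots}\big).
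\end{equation*}
For every observable and every $k$, a Clifford encoder computable in polynomial time satisfies $\E_\theta[\partial_k\tilde C]=\Omega(\|c\|_\infty)$.
\end{corollary}

For these models, a suitable encoder thus keeps the gradient constant on a patch that is polynomially wider than $D^{-1/2}$.

Reference~\cite{meyer} also studies the Heisenberg chain $H=\sum_{j<N}(X_jX_{j+1}+Y_jY_{j+1}+Z_jZ_{j+1})$. Take $|\phi\rangle=|0\rangle$, and let $A$ flip every second qubit. Then $h(A,\phi)=N-1$. For any ansatz and $\sigma=\bigO(D^{-1/2})$, Theorem~\ref{thm:main} gives $\E_\theta[(\partial_k\tilde C)^2]=\Theta(N^2)$ after a constant expected number of trials.

\section{Conclusion\label{sec:conclusion}}

We determined the patch sizes on which an encoder at the two ends of a circuit can protect the gradient. A Clifford encoder always retains a fraction $\frac12e^{-\Lambda}$ of the best squared Clifford slope, and this exponent is optimal. The transition patch conjectured in Ref.~\cite{meyer} therefore exists for every ansatz. It exceeds $D^{-1/2}$ by a factor of order $\sqrt{\log D}$ for generic circuits, and by at least a power of $D$ for two hardware-efficient models. With arbitrary encoders, generic circuits have a sharp transition at the hashing threshold.

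Several questions remain. Our upper bounds use fully random Clifford layers, and we do not know the optimal width for geometrically local circuits, including those of Corollary~\ref{cor:models}. Proposition~\ref{prop:lpn} concerns the mean gradient, and an analogue for its second moment is open. Finally, a large initial gradient does not by itself imply that the optimization converges.

\onecolumngrid
\appendix

\section{Comparing Gradient Guarantees on Landscape Patches\label{app:comparison}}

Table~\ref{tab:comparison} compares our bounds with the closest earlier guarantees for general circuits.

\begin{table}[h]
\renewcommand{\arraystretch}{1.4}
\begin{ruledtabular}
\begin{tabular}{llll}
 & Patch size & Guarantee & Assumption\\ \hline
Mhiri et al.~\cite{mhiri} & $D^{-1/2}/\operatorname{Poly}(N)$ & inverse-polynomial cost variance & curvature at the center\\
Meyer et al.~\cite{meyer} & $\|H\|^{-1}D^{-(1+\delta)/2}$ & $\E[(\partial_k\tilde C)^2]=\Omega(1)$ & random $H$, $\|c\|_\infty=\Omega(1)$\\
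Kulshrestha et al.~\cite{kulshrestha} & any & first-moment operator gap & state overlap not controlled\\
Theorem~\ref{thm:main} & any & $\E[(\partial_k\tilde C)^2]\ge\frac12\Gamma(H)^2e^{-\Lambda}$ & any ansatz, any $H$\\
Theorem~\ref{thm:threshold}(i) & $(1-\varepsilon)\sigma_c$ & $\E[\partial_k\tilde C]\ge(1-o(1))\|c\|_\infty$ & generic ansatz, decoder
\end{tabular}
\end{ruledtabular}
\caption{\label{tab:comparison}Guarantees at initialization. References~\cite{mhiri,kulshrestha} use no encoder and also allow non-Clifford fixed gates.}
\end{table}

Chen et al.~\cite{chen} obtain inverse-polynomial gradients for uniformly random angles and local observables by inserting ancilla qubits and new parameterized gates into the circuit. Encoders add neither, so their construction does not conflict with our upper bounds. Stabilizer states of low energy have been used as starting points in Refs.~\cite{cheng,sun}, and such states can serve as $|\phi\rangle$ in Theorem~\ref{thm:main}. On the side of upper bounds, Ref.~\cite{mhiri} shows that barren plateaus persist on certain patches of constant width when $D=\Theta(N)$. Haah, Liu and Tan~\cite{haah} show that rotations by uniform angles about random Pauli strings form approximate designs, with the strings averaged over. In Theorems~\ref{thm:cliffordupper} and~\ref{thm:threshold} the angles are small, and the strings are fixed before the state and the observable are chosen.

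\section{Construction of the Clifford Encoders\label{app:clifford}}

We repeatedly use the rule
\begin{equation}
R_G(\vartheta)^\dagger PR_G(\vartheta)=\begin{cases}P,&\langle P,G\rangle=0,\\ \cos\vartheta\,P+\sin\vartheta\,iGP,&\langle P,G\rangle=1.\end{cases}\label{eq:rule}
\end{equation}
Since the law of $\theta_j$ is symmetric, averaging rotation $j$ multiplies $P$ by $\mu^{\langle P,G_j\rangle}$. For strings that anticommute with $G_k$ we write $\mathcal JP:=iG_kP$. This is again such a string, and $\mathcal J^2=-1$.

\subsection{Twirling the Observable}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: A test function.} Let $J:=\{j:G_j=\pm G_k\}$. Changing the signs of some angles, we may assume that $G_j=G_k$ for all $j\in J$. For $T\subseteq J$, put
\begin{equation}
\tau_T:=\prod_{j\in T}\sin\theta_j\prod_{j\in J\setminus T}\cos\theta_j .
\end{equation}
These functions are orthogonal, and $\E\tau_T^2=q^{|T|}(1-q)^{|J|-|T|}$. Define
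\begin{equation}
\zeta:=\cos\Big(\sum_{j\in J}\theta_j\Big)=\sum_{|T|\text{ even}}(-1)^{|T|/2}\tau_T,\qquad
\E\zeta^2=\sum_{|T|\text{ even}}\E\tau_T^2=\frac{1+(1-2q)^{|J|}}2\ge\frac12 .
\end{equation}
We estimate $\Phi(B):=\E_\theta[\zeta\,\partial_k\tilde C]$. By the Cauchy--Schwarz inequality,
\begin{equation}
\E_\theta[(\partial_k\tilde C)^2]\ge\Phi(B)^2/\E\zeta^2 .\label{eq:cs}
\end{equation}

\textbf{Step 2: A single string.} Average $\partial_k(U_0^\dagger PU_0)$ over the angles outside $J$. If $P$ commutes with $G_k$, the result is zero. Otherwise, each rotation $j\in J$ acts as $\cos\theta_j+\sin\theta_j\,\mathcal J$, and the derivative inserts one more factor $\mathcal J$ at position $k$. The result is
\begin{equation}
\sum_{T\subseteq J}\tau_T\,\mu^{n_T(P)}\,\mathcal J^{|T|+1}P,\qquad
n_T(P):=\sum_{j\notin J}\langle\mathcal J^{t(T,j)}P,G_j\rangle .
\end{equation}
Here $t(T,j)$ is the number of factors $\mathcal J$ at positions larger than $j$, which does not depend on $P$. Multiply by $\zeta$ and average over the remaining angles. Since $(-1)^{|T|/2}\mathcal J^{|T|}=1$ for even $|T|$, we obtain
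\begin{equation}
\E_\theta\big[\zeta\,\partial_k(U_0^\dagger PU_0)\big]=m(P)\,\mathcal JP,\qquad
m(P):=\sum_{|T|\text{ even}}\mu^{n_T(P)}\,\E\tau_T^2 .
\end{equation}

\textbf{Step 3: The encoder.} By construction, $KG_kK^\dagger=A$. Hence $K^\dagger P_iK$ anticommutes with $G_k$ exactly when $\langle P_i,A\rangle=1$. In that case, Eq.~\eqref{eq:rule} with $\vartheta=-\pi/2$ gives $\langle\chi|\mathcal J(K^\dagger P_iK)|\chi\rangle=\langle\phi|P_i|\phi\rangle$. Therefore
\begin{equation}
\Phi(B)=\sum_{i:\langle P_i,A\rangle=1}c_i\langle\phi|P_i|\phi\rangle\,m(K^\dagger P_iK),\qquad
\partial_k\tilde C(0)=\sum_{i:\langle P_i,A\rangle=1}c_i\langle\phi|P_i|\phi\rangle=h .\label{eq:Phi}
\end{equation}

\textbf{Step 4: The twirl.} The signed strings that anticommute with $Z_1$ are precisely the operators $|0\rangle\langle1|\otimes M+|1\rangle\langle0|\otimes M^\dagger$ with $M\in\mathcal P_{N-1}$. The map $P\mapsto\mathsf C_B^\dagger P\,\mathsf C_B$ replaces $M$ by $MB$. Thus each $K^\dagger P_iK$ in Eq.~\eqref{eq:Phi} is uniformly distributed over the strings $P$ with $\langle P,G_k\rangle=1$.

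For $j\notin J$, the linear forms $\langle\cdot,G_j\rangle$ and $\langle\cdot,G_k\rangle$ are linearly independent. Under this distribution, each summand of $n_T(P)$ is therefore a fair bit. Jensen's inequality gives $\E_P\mu^{n_T(P)}\ge\mu^{D/2}=e^{-\Lambda/2}$, and so
\begin{equation}
\E_B\Phi(B)=h\,\E_Pm(P)\ge h\,e^{-\Lambda/2}\,\E\zeta^2=:\Phi_0 .
\end{equation}
By Eq.~\eqref{eq:cs}, $\E_B\E_\theta[(\partial_k\tilde C)^2]\ge\Phi_0^2/\E\zeta^2\ge\frac12h^2e^{-\Lambda}$. Some $B$ attains at least the average, and a pair with $h=\Gamma(H)$ proves the first claim.

\textbf{Step 5: Certification.} The sum defining $m(P)$ can be evaluated gate by gate, keeping only the parity of the number of elements of $T$ seen so far. Hence $\Phi(B)$ is computable in polynomial time. Since $\Phi(B)\le\|H\|$, the event $\Phi(B)\ge\Phi_0/\sqrt2$ has probability at least $(1-2^{-1/2})\Phi_0/\|H\|=\Omega(he^{-\Lambda/2}/\|H\|)$. On this event, Eq.~\eqref{eq:cs} gives the bound $\frac14h^2e^{-\Lambda}$.
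\end{proof}

\subsection{Isolating a Pauli Coefficient}

\begin{lemma}\label{lem:isolate}
Let $\Delta$ be Hermitian and $i_0\in\mathcal I$. Some Pauli string $B$ satisfies $\Tr(BHB\Delta)\ge|c_{i_0}\Tr(P_{i_0}\Delta)|$. Given the numbers $\Tr(P_i\Delta)$, such a string can be found in deterministic polynomial time.
\end{lemma}

\begin{proof}
With $a_i:=c_i\Tr(P_i\Delta)$, we have $\Tr(BHB\Delta)=\sum_ia_i(-1)^{\langle B,P_i\rangle}$. Fix the value of $\langle B,P_{i_0}\rangle$ so that the term $i_0$ equals $|a_{i_0}|$, and average over the resulting affine hyperplane. Every other term averages to zero, because $P_i\notin\{I,P_{i_0}\}$. This proves existence. The average over any affine subspace can be computed by linear algebra. To find $B$, repeatedly halve the subspace and keep the half with the larger average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Let $P'$ be any string. By Eq.~\eqref{eq:rule}, $\E_\theta\,\partial_k(U_0^\dagger P'U_0)$ vanishes if $P'$ commutes with $G_k$, and equals $\mu^{w_k(P')}\mathcal JP'$ otherwise. Choose $i_0$ with $|c_{i_0}|=\|c\|_\infty$, a Clifford operator $K$ with $K^\dagger P_{i_0}K=P$, and a stabilizer state $|\chi\rangle$ fixed by $\mathcal JP$. Put
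\begin{equation}
\Delta:=\E_\theta\,\partial_k\big(KU_0|\chi\rangle\langle\chi|U_0^\dagger K^\dagger\big).\label{eq:Delta}
\end{equation}
All numbers $\Tr(P_i\Delta)$ are computable in polynomial time, and $\Tr(P_{i_0}\Delta)=\mu^{w_k(P)}$. Replacing $K$ by $BK$ makes the mean gradient equal to $\Tr(BHB\Delta)$, so Lemma~\ref{lem:isolate} applies.
\end{proof}

\subsection{Properties of the Stabilizer Slope}

\begin{proof}[Proof of Lemma~\ref{lem:slope}]
(a) For a Clifford encoder, let $|\phi\rangle:=KR_{G_k}(\frac\pi2)|\chi\rangle$ and $A:=KG_kK^\dagger$. By Eq.~\eqref{eq:shift}, $\partial_k\tilde C(0)=h(A,\phi)$. Since $h(A,A\phi)=-h(A,\phi)$, its absolute value is at most $\Gamma(H)$. Equation~\eqref{eq:Phi} shows that $\Gamma(H)$ is attained.

(b) Let $|c_{i_0}|=\|c\|_\infty$, let $A$ anticommute with $P_{i_0}$, and let $\rho$ be a pure stabilizer state fixed by $P_{i_0}$. Then $\Delta:=\frac12(\rho-A\rho A)$ has $\Tr(P_{i_0}\Delta)=1$. Take $B$ from Lemma~\ref{lem:isolate} and $|\phi\rangle\langle\phi|:=B\rho B$. Then $h(A,\phi)=\Tr(BHB\Delta)\ge\|c\|_\infty$.

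(c) We adapt the product-state rounding of Refs.~\cite{lieb,bravyi}. Let $s:=\max_\phi|\langle\phi|H|\phi\rangle|$ over stabilizer states. As $H$ is traceless, the average of $h(A,\phi)$ over all strings $A$ is $\frac12\langle\phi|H|\phi\rangle$. Hence $\Gamma(H)\ge s/2$.

Let $\mathcal D_t$ be the single-qubit map that fixes $I$ and multiplies $X,Y,Z$ by $t$. For $|t|\le\frac13$, it is realized by measuring a random one of $X,Y,Z$ and preparing the observed eigenstate with probability $(1+3t)/2$, or else the opposite eigenstate. Let $\rho$ be an eigenstate of $H$ whose eigenvalue has modulus $\|H\|$. The polynomial $y(t):=\Tr(H\mathcal D_t^{\otimes N}(\rho))$ has degree at most $\ell$, and $|y|\le s$ on $[-\frac13,\frac13]$. The extremal property of the Chebyshev polynomial $T_\ell$ gives $\|H\|=|y(1)|\le T_\ell(3)\,s\le6^\ell s/2$.
\end{proof}

\section{Sparse Trajectories in Hardware-Efficient Architectures\label{app:models}}

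Write $\operatorname{CX}_{a,b}$ for the gate with control $a$ and target $b$. We use the gate order of the Qiskit circuit \texttt{EfficientSU2}, on which the models of Ref.~\cite{meyer} are based. In \texttt{mHEA}, the entangling layer $W$ applies $\operatorname{CX}_{N,1},\operatorname{CX}_{1,2},\dots,\operatorname{CX}_{N-1,N}$ in this order. In \texttt{fHEA}, it applies $\operatorname{CX}_{a,b}$ for all $a<b$ in lexicographic order. Fractal trajectories like those below are familiar from Clifford cellular automata~\cite{gutschow}.

\begin{proof}[Proof of Corollary~\ref{cor:models}]
By Theorem~\ref{thm:sparse}, it suffices to find, for every $k$, a string $P$ with $\langle P,G_k\rangle=1$ and $w_k(P)=\bigO(N^{\log_23})$. A string anticommutes with $G_j$ only if, after propagation through the Clifford layers up to gate $j$, it acts on the qubit of that gate. There are at most three rotations per qubit and layer. It is therefore enough to bound the weights of the propagated strings, summed over the layers.

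We have $W|x\rangle=|Mx\rangle$ for a binary matrix $M$. Thus $WX^xW^\dagger=X^{Mx}$ and $WZ^zW^\dagger=Z^{M^{-\mathsf T}z}$. Let $s(\ell)$ be the number of ones in the binary expansion of $\ell$, and let $2^b$ be the smallest power of two above $N$. Exactly $2^{s(\ell)}$ of the coefficients $\binom\ell m$ are odd, and
\begin{equation}
\sum_{0\le\ell<2^b}2^{s(\ell)}=3^b=\bigO(N^{\log_23}).\label{eq:pascal}
\end{equation}

\textbf{The model \texttt{fHEA}.} Induction on the control qubit gives $(Mx)_1=x_1$ and $(Mx)_i=x_i+x_{i-1}$ for $i\ge2$. So $M=I+S$ with $S$ the nilpotent shift, and $M^{2^b}=I$. For $0\le\ell<2^b$, every row and column of $M^\ell$ has weight at most $2^{s(\ell)}$. By Eq.~\eqref{eq:pascal}, a single-qubit Pauli operator has total weight $\bigO(N^{\log_23})$ when propagated through at most $N$ layers in either direction. Choose $P$ so that, at gate $k$, it becomes a single-qubit operator that anticommutes with $V_k$.

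\textbf{The model \texttt{mHEA}.} Set $u_{\ell N+i}:=(M^\ell x)_i$ for $\ell\in\mathbb Z$ and $1\le i\le N$. The gate order gives $u_t=u_{t-1}+u_{t-N}$, that is, $u_t=u_{t+N}+u_{t+N-1}$. Iterating,
\begin{equation}
x_i=\sum_{m=0}^\ell\binom\ell m\,u_{\ell N+i-m}\pmod 2 .
\end{equation}
For $\ell\le N$, each term is an entry of $M^\ell x$ or of $M^{\ell-1}x$. Hence $M^{-\ell}=B_\ell+B_\ell'M^{-1}$, where $B_\ell$ and $B_\ell'$ have at most $2^{s(\ell)}$ ones in each row and column. The inverse map is $(M^{-1}y)_1=y_1+y_{N-1}+y_N$ and $(M^{-1}y)_i=y_i+y_{i-1}$ for $i\ge2$, with at most three ones in each row and column. So every row and column of $M^{-\ell}$ has weight at most $4\cdot2^{s(\ell)}$. By Eq.~\eqref{eq:pascal}, a single $X$ propagated backwards and a single $Z$ propagated forwards both have total weight $\bigO(N^{\log_23})$.

Suppose that $V_k=Y_a$. Choose $P$ so that it becomes $Z_a$ at gate $k$. Then $w_k(P)$ involves only $Z_a$ propagated forwards and $X_a$ propagated backwards.

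Suppose that $V_k=Z_a$. The strings $W^{-L}X_iW^L$, $i\in[N]$, generate all strings of $X$ type, so one of them, say $P'$, anticommutes with $G_k$. Take $P:=iG_kP'$. Before gate $k$ the relevant string is $P'$, a single $X$ propagated backwards from the last layer. From gate $k$ on, it is multiplied by $Z_a$ propagated forwards. In both cases $w_k(P)=\bigO(N^{\log_23})$.
\end{proof}

\section{Gradient Upper Bound for Clifford Encoders\label{app:cliffordupper}}

\subsection{Products of Random Maps}

We use Proposition~4.3 of Huang, Niles-Weed, Tropp and Ward~\cite{huang}, a version of an inequality of Ricard and Xu~\cite{ricard}. Let $p\ge2$, and let $\|\cdot\|_p$ be the Schatten norm. If random matrices $M,M'$ of equal size satisfy $\E[M'\mid M]=0$, then
\begin{equation}
(\E\|M+M'\|_p^p)^{2/p}\le(\E\|M\|_p^p)^{2/p}+(p-1)(\E\|M'\|_p^p)^{2/p}.\label{eq:smooth}
\end{equation}
The next lemma is the product argument of Ref.~\cite{huang}, stated for linear maps. It covers $\ell_p$ norms of vectors by taking diagonal matrices.

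\begin{lemma}\label{lem:product}
Let $p\ge2$, and let $\mathcal M_1,\dots,\mathcal M_D$ be independent random linear maps on a space of matrices. Suppose that $\mathcal M_j$ has mean of norm at most $a_j$, and differs from its mean by at most $b_j$, both in the operator norm induced by $\|\cdot\|_p$. Then every fixed $M$ in the space satisfies
\begin{equation*}
\big(\E\|\mathcal M_D\cdots\mathcal M_1M\|_p^p\big)^{1/p}\le\|M\|_p\prod_{j=1}^D(a_j^2+pb_j^2)^{1/2}.
\end{equation*}
\end{lemma}

\begin{proof}
With $M_j:=\mathcal M_j\cdots\mathcal M_1M$, write $M_j=(\E\mathcal M_j)M_{j-1}+(\mathcal M_j-\E\mathcal M_j)M_{j-1}$. The second term has mean zero given $M_{j-1}$. Apply Eq.~\eqref{eq:smooth} and iterate.
\end{proof}

We record three facts about the limit~\eqref{eq:regime}. First, with $\nu:=\E(1-\cos\theta_1)^2$,
\begin{equation}
\nu=\bigO(q^2),\qquad1-\mu=\frac{q+\nu}2,\qquad\Lambda':=\frac{(D-1)q}2=(1+o(1))\Lambda .\label{eq:small}
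\end{equation}
Second, if $\Lambda\to\infty$, we can choose $p\ge2$ with
\begin{equation}
N/p\to\infty,\qquad N/p=o(\Lambda),\qquad pq\to0 .\label{eq:p}
\end{equation}
Indeed, the ratio of $\min(N,1/q)$ to $\max(1,N/\Lambda)$ tends to infinity, because $\Lambda/(Nq)\sim D/(2N)$. The geometric mean of these two numbers is a valid choice.

Third, let $\E^{(k)}$ denote the average over the angles when an independent fair shift $\pm\pi/2$ is added to $\theta_k$. All angles remain independent and symmetric, and Eq.~\eqref{eq:shift} gives
\begin{equation}
\E_\theta[(\partial_k\tilde C)^2]\le\E^{(k)}[\tilde C^2].\label{eq:reduce}
\end{equation}
In each application of Lemma~\ref{lem:product} we condition on $G_k$. The $k$-th map is then a fixed contraction, with $a_k=1$ and $b_k=0$. We write $\E_G$ for the average over the generators.

\subsection{A Random Walk on Pauli Strings}

Second moments of Pauli expectations reduce to classical probabilities, as in Refs.~\cite{heyraud,letcher}. We bound these probabilities for all input states at once.

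\begin{proof}[Proof of Theorem~\ref{thm:cliffordupper}]
\textbf{Step 1: The recursion.} Let $|\chi_j\rangle$ be the state after the first $j$ rotations of $U_0$. On the $n:=4^N-1$ unsigned non-identity strings, define $f_j(P):=\E^{(k)}\langle\chi_j|P|\chi_j\rangle^2$. Each $K^\dagger P_iK$ is such a string up to sign. By Eq.~\eqref{eq:reduce} and Minkowski's inequality,
\begin{equation}
\E_\theta[(\partial_k\tilde C)^2]\le\|c\|_1^2\,\|f_D\|_\infty .\label{eq:mink}
\end{equation}
By Eq.~\eqref{eq:rule} and symmetry, $f_j=T_jf_{j-1}$, where
\begin{equation}
(T_jf)(P):=f(P)+q_j\langle P,G_j\rangle\big[f(G_jP)-f(P)\big],\qquad q_j:=\E^{(k)}\sin^2\theta_j,
\end{equation}
and phases are ignored. Each $T_j$ is a convex combination of the identity and a permutation. It fixes constants, preserves the mean, and contracts every $\ell_p$ norm.

\textbf{Step 2: Finitely many initial conditions.} The operators $P\otimes P$ commute. Let $u_a(P)=\pm1$, for $a\in[4^N]$, be their eigenvalues in a common orthonormal eigenbasis. Since $f_0(P)$ is the expectation of $P\otimes P$ in $|\chi\rangle^{\otimes2}$, the function $f_0$ is a convex combination of the $u_a$. Its mean is $(2^N-1)/n\le2^{-N}$. Let $v_a$ be $u_a$ minus its mean. For every input state,
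\begin{equation}
\|f_D\|_\infty\le2^{-N}+\max_a\|T_D\cdots T_1v_a\|_\infty .\label{eq:bell}
\end{equation}

\textbf{Step 3: The mean step.} Let $\mathcal F$ be the $n\times n$ matrix with entries $(-1)^{\langle P,P'\rangle}$. As $G$ runs over the $4^N/2$ strings that anticommute with $P$, so does $GP$. For $j\ne k$ and $f$ of mean zero, it follows that
\begin{equation}
(\E_GT_j)f=\Big(1-\frac{q\,4^N}{2n}\Big)f-\frac q{2n}\mathcal Ff .
\end{equation}
The matrix $\mathcal F$ is a submatrix of a Hadamard matrix of order $4^N$. So $\mathcal F/n$ has norm at most $2^N/n\le2^{-N/2}$ on $\ell_2$, and norm $1$ on $\ell_\infty$. By Riesz--Thorin interpolation, its norm on $\ell_p$ is at most $2^{-N/p}$. On functions of mean zero, Lemma~\ref{lem:product} therefore applies with $a_j=1-\frac q2(1-2^{-N/p})$ and $b_j=2q$. For $p$ as in Eq.~\eqref{eq:p}, we have $a_j^2+pb_j^2=1-q+o(q)$.

\textbf{Step 4: Conclusion.} We have $\|v_a\|_p\le2\cdot4^{N/p}$. Bounding the maximum over $k$ and $a$ by an $\ell_p$ sum gives
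\begin{equation}
\E_G\max_{k,a}\|T_D\cdots T_1v_a\|_\infty\le2\,(D\,16^N)^{1/p}\,e^{-(1-o(1))\Lambda}=e^{-(1-o(1))\Lambda}.
\end{equation}
By Markov's inequality, the maximum exceeds $e^{\sqrt\Lambda}$ times this bound with probability at most $e^{-\sqrt\Lambda}$. Equations~\eqref{eq:mink} and~\eqref{eq:bell} finish the proof.
\end{proof}

\section{Construction of the Decoding Encoder\label{app:decoding}}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:threshold}]
The case $r=0$ of part~(ii) follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:slope}(b). We treat part~(i) and the case $r>0$ together.

\textbf{Step 1: Syndromes.} Fix $k$, and let $S:=R_{G_k}(\frac\pi2)$. Put $G_j':=SG_jS^\dagger$ for $j<k$ and $G_j':=G_j$ for $j\ge k$, so that
\begin{equation}
U_0(\theta+\tfrac\pi2e_k)=R_{G_D'}(\theta_D)\cdots R_{G_1'}(\theta_1)\,S .
\end{equation}
Let $\rho_\pm$ be the average of the state $U_0(\theta\pm\frac\pi2e_k)|\chi\rangle$. Then $\rho_+$ is obtained from $S|\chi\rangle$ by applying each $G_j'$ independently with probability $(1-\mu)/2$. Moreover, $\rho_-=G_k\rho_+G_k$, because Pauli channels commute with conjugation by $G_k$.

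Choose a Clifford operator $K_0$, depending only on $G_k$, with $K_0G_kK_0^\dagger=X_1$, and set $|\chi\rangle:=S^\dagger K_0^\dagger|0\rangle$. Let $x_j\in\mathbb F_2^N$ indicate the qubits flipped by $K_0G_j'K_0^\dagger$, and write $x_E:=\sum_{j\in E}x_j$. Let $E$ contain each $j\ne k$ independently with probability $(1-\mu)/2$, and let $\omega$ be the law of $x_E$. Then $K_0\rho_+K_0^\dagger$ is diagonal. It describes a sample from $\omega$ whose first bit is flipped with probability $(1-\mu)/2$.

\textbf{Step 2: The decoder.} Let $\mathsf{Dec}$ permute each pair $\{x,x+e_1\}$ so that the member of larger $\omega$-probability receives the first bit $0$, with ties broken arbitrarily. This permutation commutes with $X_1$. Let $|c_{i_0}|=\|c\|_\infty$, choose a Clifford operator $K_1$ with $K_1^\dagger P_{i_0}K_1=Z_1$, and set $K:=K_1\,\mathsf{Dec}\,K_0$. The operator in Eq.~\eqref{eq:Delta} is $\Delta=\frac12K(\rho_+-\rho_-)K^\dagger$. For every set $\mathcal X\subseteq\mathbb F_2^N$,
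\begin{equation}
\Tr(P_{i_0}\Delta)=\frac\mu2\sum_x|\omega(x)-\omega(x+e_1)|\ge\mu\big[\omega(\mathcal X)-\omega(\mathcal X+e_1)\big].\label{eq:tv}
\end{equation}
By Lemma~\ref{lem:isolate}, a final Pauli gate makes the mean gradient at least $\|c\|_\infty\Tr(P_{i_0}\Delta)$.

\textbf{Step 3: Hashing.} Fix a small $\varepsilon>0$, and let $w:=\lfloor(1-\varepsilon)\Lambda_c/2\rfloor$. Then $w\to\infty$ and $w=o(N)$. Let $\mathcal X$ consist of the vectors $x_{E'}$ with $E'\subseteq[D]\setminus\{k\}$ and $|E'|\le w$. The number of such sets $E'$ is at most
\begin{equation}
(eD/w)^w=2^{(1-\varepsilon+o(1))N},
\end{equation}
because $\log_2(eD/w)=(1+o(1))\log_2(D/N)$. Clearly $\omega(\mathcal X)\ge\mathbb P(|E|\le w)$.

Given $G_k$, the vectors $x_j$ with $j\ne k$ are independent, and each takes any given value with probability at most $2^N/(4^N-1)\le2^{1-N}$. For fixed $E$ and $E'$, the event $x_E+x_{E'}=e_1$ thus has probability at most $2^{1-N}$ over the ansatz; for $E=E'$ it is impossible. Hence $\E_G\,\omega(\mathcal X+e_1)\le2^{-(\varepsilon-o(1))N}$. By Markov's inequality and a union bound over $k$, with high probability our encoder satisfies
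\begin{equation}
\E_\theta[\partial_k\tilde C]\ge\mu\,\|c\|_\infty\big[\mathbb P(|E|\le w)-2^{-\varepsilon N/2}\big]\quad\text{for all $k$ and all $H$.}\label{eq:decoded}
\end{equation}

\textbf{Step 4: The number of errors.} The variable $|E|$ is binomial with mean $(1+o(1))\Lambda/2$, and $\mu\to1$. In part~(i), choose $\varepsilon$ so small that this mean is at most $(1-\varepsilon)w$ for large $N$. Chebyshev's inequality gives $\mathbb P(|E|>w)=\bigO(1/w)$, which proves part~(i).

In part~(ii) with $r>0$, we have $w=(r'+o(1))\Lambda/2$ with $r':=(1-\varepsilon)r$. Since $w=o(D)$, Stirling's formula gives
\begin{equation}
\ln\mathbb P(|E|=w)=w\ln\frac{e\Lambda}{2w}-\frac\Lambda2+o(\Lambda)=-(\kappa(r')+o(1))\frac\Lambda2 .
\end{equation}
Here $\Lambda=o(N)$, so the last term in Eq.~\eqref{eq:decoded} is negligible. Square the bound, use $\E_\theta[(\partial_k\tilde C)^2]\ge(\E_\theta[\partial_k\tilde C])^2$, and let $\varepsilon\to0$ slowly.
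\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lpn}]
Let $y\in\mathbb F_2^{2N}$ be the vector to be tested, and let $P_y$ be the corresponding string. Sample $G_1$ and the signs of the generators, and run the algorithm. Draw $\theta_1$ and a fair sign $s$, prepare $KP_yR_{G_1}(\theta_1+s\pi/2)|\chi\rangle$, measure $Z_1$, and accept if the outcome equals $s$. If $y=\sum_{j\in E}G_j$, then $P_y$ reproduces the averaged rotations $2,\dots,D$. By Eq.~\eqref{eq:shift}, the acceptance probability is $(1+\gamma)/2$. If $y$ is uniform, the state is maximally mixed and the acceptance probability is $1/2$.
\end{proof}

\section{Gradient Upper Bound for Arbitrary Encoders\label{app:upper}}

A spectral gap estimate would only give decay once $\Lambda$ is of order $N$, which exceeds $\Lambda_c$ by a factor of order $\log(D/N)$. The same loss occurs for random walks on expanders. There it is avoided by applying the spectral bound only to the typical number of steps, as Lubetzky and Peres do for Ramanujan graphs~\cite{lubetzky}. We follow this idea by marking the steps with a complex variable $z$. We bound the resulting polynomial on a small circle and on a large circle, and interpolate to $z=1$.

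Let $d:=2^N$, and let $F$ swap the two factors of $\mathbb C^d\otimes\mathbb C^d$. We use the identities
\begin{equation}
\sum_GG\otimes G=dF,\qquad\sum_G(G\otimes I)\,\Xi\,(G\otimes I)=d\,I\otimes\Tr_1\Xi,\label{eq:twirl}
\end{equation}
where the sums run over all $4^N$ unsigned strings.

\subsection{The Two-Copy Maps}

For a string $G$, put $\Sigma:=\frac12(G\otimes I+I\otimes G)$ and $\Pi:=\Sigma^2=\frac12(I+G\otimes G)$. Then $\Pi$ is a projector, and
\begin{equation}
R_G(\vartheta)^{\otimes2}=I-(1-\cos\vartheta)\Pi-i\sin\vartheta\,\Sigma .
\end{equation}
Let $\mathcal T_j$ be the $\E^{(k)}$-average of the map $\Xi\mapsto(R_{G_j}(\theta_j)^{\otimes2})^\dagger\,\Xi\,R_{G_j}(\theta_j)^{\otimes2}$. For $j\ne k$, symmetry of the angle gives $\mathcal T_j=\mathrm{id}+\mathcal L_j$, where, with $G=G_j$,
\begin{equation}
\mathcal L_j(\Xi)=-(1-\mu)(\Pi\,\Xi+\Xi\,\Pi)+\nu\,\Pi\,\Xi\,\Pi+q\,\Sigma\,\Xi\,\Sigma .\label{eq:L}
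\end{equation}
For a uniform non-identity string $G$, Eq.~\eqref{eq:twirl} gives
\begin{equation}
\|\E_G\Pi-\tfrac12I\|=\bigO(1/d).\label{eq:Pi}
\end{equation}

We work on the space
\begin{equation}
\mathcal V:=\{\Xi:\ \Tr_1\Xi=\Tr_2\Xi=\Tr_1(F\Xi)=\Tr_1(\Xi F)=0\}.
\end{equation}
It is invariant under conjugation by $R\otimes R$ for every unitary $R$, and hence under all $\mathcal T_j$ and $\mathcal L_j$.

\begin{lemma}\label{lem:V}
Let $d\ge8$.
\begin{enumerate}
\item[(a)] If $O$ is traceless and Hermitian with $\|O\|\le1$, then $O\otimes O=\Xi_O+\Upsilon_O$ with $\Xi_O\in\mathcal V$ and $\|\Upsilon_O\|\le4/d$.
\item[(b)] On $\mathcal V$ with the Hilbert--Schmidt norm, $\|\E_G\mathcal L_j+\frac q2\,\mathrm{id}\|=\bigO(q^2+q/d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $b:=\Tr(O^2)/d\in[0,1]$, $B:=O^2-bI$ and $\hat B:=B\otimes I+I\otimes B$. Define
\begin{equation}
\Upsilon_O:=\frac{dF-2I}{d^2-4}\,\hat B+b\,\frac{dF-I}{d^2-1}.
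\end{equation}
We have $\Tr_1\hat B=dB$, $\Tr_1(F\hat B)=2B$ and $\Tr_1F=I$. Hence $\Tr_1\Upsilon_O=0$ and $\Tr_1(F\Upsilon_O)=B+bI=O^2$, and the same two equations hold for $O\otimes O$. The difference $\Xi_O$ commutes with $F$, so it satisfies all four conditions. Finally, $\|B\|\le1$ gives $\|\Upsilon_O\|\le3/(d-2)\le4/d$.

(b) Write $G^{(1)}:=G\otimes I$ and $G^{(2)}:=FG^{(1)}F$. Then
\begin{equation}
4\,\Sigma\,\Xi\,\Sigma=G^{(1)}\Xi\,G^{(1)}+G^{(2)}\Xi\,G^{(2)}+G^{(1)}(\Xi F)G^{(1)}F+FG^{(1)}(F\Xi)G^{(1)} .
\end{equation}
For $\Xi\in\mathcal V$, each of the four terms sums to zero over all $G$, by Eq.~\eqref{eq:twirl}. Removing $G=I$ leaves $\E_G[\Sigma\,\Xi\,\Sigma]=-\Xi/(d^2-1)$. Insert this into Eq.~\eqref{eq:L}, and use Eqs.~\eqref{eq:small} and~\eqref{eq:Pi}.
\end{proof}

\subsection{Bounds on Two Circles}

For $z\in\mathbb C$, put $\mathcal T_j^z:=\mathrm{id}+z\mathcal L_j$ for $j\ne k$, and $\mathcal T_k^z:=\mathcal T_k$. For a unit vector $|\chi\rangle$ and an operator $O$ as in Lemma~\ref{lem:V}, let $|v\rangle:=|\chi\rangle^{\otimes2}$ and
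\begin{equation}
\varphi_{\chi,O}(z):=\langle v|\mathcal T_1^z\cdots\mathcal T_D^z(\Xi_O)|v\rangle,\qquad
\varphi_*(z):=\max_{\chi,O}|\varphi_{\chi,O}(z)| .
\end{equation}
Take $O=K^\dagger HK/\|H\|$. The maps $\mathcal T_j$ contract the operator norm, so Eq.~\eqref{eq:reduce} and Lemma~\ref{lem:V}(a) give
\begin{equation}
g_k\le\|H\|^2\big(\varphi_*(1)+2^{2-N}\big)\quad\text{for every observable $H$.}\label{eq:gphi}
\end{equation}
We also have $\|\Xi_O\|\le2$ and $\|\Xi_O\|_2\le2d$. In the next two lemmas we assume $\Lambda\to\infty$. Recall $\Lambda'$ from Eq.~\eqref{eq:small}.

\begin{lemma}[Small Circle]\label{lem:smallcircle}
Fix $r_0\in(0,1)$. Uniformly on $|z|=r_0$, we have $|e^{\Lambda'z}|\,\E_G\varphi_*(z)\le e^{(r_0+o(1))\Lambda}$.
\end{lemma}

\begin{proof}
For $j\ne k$, Eq.~\eqref{eq:L} gives $\mathcal T_j^z(\Xi)=\sum_{a=0}^2L_a\Xi L_a$, where
\begin{equation}
L_0:=I-z(1-\mu)\Pi,\qquad L_1:=\sqrt{zq}\;\Sigma,\qquad L_2:=\sqrt{z\nu-z^2(1-\mu)^2}\;\Pi .
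\end{equation}
Define the completely positive maps $\mathcal S_j(\Xi):=\sum_aL_a\Xi L_a^\dagger$ and $\mathcal S_j'(\Xi):=\sum_aL_a^\dagger\Xi L_a$. Write $\mathcal T_k$ in Kraus form, and set $\mathcal S_k=\mathcal S_k':=\mathcal T_k$. Expanding all the maps expresses $\varphi_{\chi,O}(z)$ as a sum $\sum_{\mathbf a}\langle v|L_{\mathbf a}\Xi_OL_{\mathbf a}'|v\rangle$, where
\begin{equation}
\sum_{\mathbf a}L_{\mathbf a}L_{\mathbf a}^\dagger=\mathcal S_1\cdots\mathcal S_D(I),\qquad
\sum_{\mathbf a}L_{\mathbf a}'^\dagger L_{\mathbf a}'=\mathcal S_1'\cdots\mathcal S_D'(I).
\end{equation}
The Cauchy--Schwarz inequality yields
\begin{equation}
\varphi_*(z)\le2\,\|\mathcal S_1\cdots\mathcal S_D(I)\|^{1/2}\,\|\mathcal S_1'\cdots\mathcal S_D'(I)\|^{1/2}.\label{eq:kraus}
\end{equation}

For $j\ne k$, the maps $\mathcal S_j$ and $\mathcal S_j'$ are adjoint to each other. The $L_a$ are normal, so Eq.~\eqref{eq:small} gives
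\begin{equation}
\mathcal S_j(I)=\mathcal S_j'(I)=I+\big[(r_0-\operatorname{Re}z)\,q+\bigO(q^2)\big]\Pi .
\end{equation}
A completely positive map $\mathcal S$ has norm $\|\mathcal S(I)\|$ for $p=\infty$, and norm $\|\mathcal S^*(I)\|$ for $p=1$. By interpolation and Eq.~\eqref{eq:Pi}, both $\E_G\mathcal S_j$ and $\E_G\mathcal S_j'$ have norm at most
\begin{equation}
a_j=1+\tfrac12(r_0-\operatorname{Re}z)\,q+o(q)
\end{equation}
on every Schatten class. Each of $\mathcal S_j$ and $\mathcal S_j'$ differs from the identity map by $\bigO(q)$ on every Schatten class, so we may take $b_j=\bigO(q)$. Apply Lemma~\ref{lem:product} with $p$ as in Eq.~\eqref{eq:p} and $\|I\|_p=4^{N/p}$. Both norms in Eq.~\eqref{eq:kraus} then have mean at most $\exp[(r_0-\operatorname{Re}z)\Lambda'+o(\Lambda)]$. One more application of the Cauchy--Schwarz inequality proves the lemma.
\end{proof}

\begin{lemma}[Large Circle]\label{lem:largecircle}
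Let $r_1:=\min\{\sqrt{D/N},\,q^{-1/2}\}$. Uniformly on $|z|=r_1$, we have $|e^{\Lambda'z}|\,\E_G\varphi_*(z)\le2^Ne^{\bigO(\Lambda)}$.
\end{lemma}

\begin{proof}
Represent the restriction of $\mathcal T_j^z$ to $\mathcal V$ by a matrix $M_j$ in a Hilbert--Schmidt orthonormal basis. Its size is at most $d^4$, and
\begin{equation}
\varphi_*(z)\le2d\,\|M_1\cdots M_D\| .
\end{equation}
Apply Lemma~\ref{lem:product} to left multiplication by these matrices, starting from the identity matrix, with the exponent $p':=2+N/\Lambda$. The identity matrix has Schatten norm at most $d^{4/p'}\le2^{4\Lambda}$.

Since $r_1q$ and $r_1/d$ are bounded, Lemma~\ref{lem:V}(b) allows $a_j=|1-zq/2|+\bigO(q)$ for $j\ne k$. Equation~\eqref{eq:L} allows $b_j=\bigO(r_1q)$. By the choice of $r_1$, we have $p'r_1^2q\le2+Dq/\Lambda=\bigO(1)$. Therefore
\begin{equation}
a_j^2+p'b_j^2\le1-q\operatorname{Re}z+\bigO(q)\le\exp\big(-q\operatorname{Re}z+\bigO(q)\big).
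\end{equation}
It follows that $\E_G\|M_1\cdots M_D\|\le\exp[-\Lambda'\operatorname{Re}z+\bigO(\Lambda)]$.
\end{proof}

\subsection{Interpolation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:threshold}(ii)]
For large $N$ we have $\Lambda\ge\Lambda_c=\Omega(N/\log N)$. Hence $\Lambda\to\infty$ and $\ln D=o(\Lambda)$. Fix $k$ and $r_0\in(r,1)$. For each of the finitely many lists of generators, choose $\chi$, $O$ and a phase $\epsilon$ with $\epsilon\,\varphi_{\chi,O}(1)=\varphi_*(1)$. The function
\begin{equation}
\Psi(z):=e^{\Lambda'z}\,\E_G\big[\epsilon\,\varphi_{\chi,O}(z)\big]
\end{equation}
is entire, and it obeys the bounds of Lemmas~\ref{lem:smallcircle} and~\ref{lem:largecircle}. Let $t:=\ln(1/r_0)/\ln(r_1/r_0)$. Since $r_1\to\infty$, we have $t\to0$. Hadamard's three-circle theorem gives
\begin{equation}
\ln|\Psi(1)|\le(1-t)(r_0+o(1))\Lambda+t\big(N\ln2+\bigO(\Lambda)\big)\le r_0\Lambda+\frac N{\log_2r_1}\ln\frac1{r_0}+o(\Lambda).
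\end{equation}
If $r_1=\sqrt{D/N}$, then $N/\log_2r_1=\Lambda_c$. Otherwise $N<Dq=\bigO(\Lambda)$, and $N/\log_2r_1=o(\Lambda)$. In both cases $N/\log_2r_1\le r_0\Lambda$ for large $N$. Consequently,
\begin{equation}
\E_G\varphi_*(1)=e^{-\Lambda'}\Psi(1)\le e^{-(\kappa(r_0)-o(1))\Lambda}.
\end{equation}
By Markov's inequality and a union bound, with probability at least $1-1/D$ the quantity $\varphi_*(1)$ is at most $D^2=e^{o(\Lambda)}$ times this bound for every $k$. Insert this into Eq.~\eqref{eq:gphi}, and let $r_0$ decrease slowly to $r$.
\end{proof}

\end{document}
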